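# Inference on Innovation Tails under Unknown Volatility: A Staircase of Efficiency Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much a return series reveals about its innovation distribution when volatility is not specified parametrically. In the model

$$X_t=\exp\{g(X_{t-1},\dots,X_{t-d})\}\,\varepsilon_t,$$

with $g$ unknown and of Hölder smoothness $s>0$, the answer depends on the integer $k=\max\{1,\lfloor d/(2s)\rfloor\}$. A sample moment of the unobserved innovations can be recovered to order $o_p(n^{-1/2})$ if and only if it is orthogonal to the first $k$ scale scores of the innovation density. This gives the exact local power envelope for tests of Gaussian innovations, and the exact efficiency bound for a tail parameter, at every $s$ and $d$. Both are attained. The shape parameters of the hypergeometric and Student families are always $\sqrt n$-estimable, but their optimal variance exceeds the classical semiparametric bound as soon as a further scale score carries information. The steps occur at $s=d/4,d/6,d/8,\dots$. At the Gaussian boundary, with $s<d/4$ and $s\le1$, the detection rate for the Student parameter $1/\nu$ is $n^{-4s/(4s+d)}$.

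## 1 Introduction

Heavy tails in asset returns have two standard explanations. Returns may be conditionally Gaussian with a changing variance (Clark, 1973; Engle, 1982), or the innovations may themselves be heavy-tailed (Bollerslev, 1987). The usual way to decide is to filter the returns and test the residuals. Lawford (2026) does so with a hypergeometric family that has the Gaussian law on its boundary. He finds a tail departure that survives GARCH filtering, and leaves the theory for filtered data open.

The difficulty goes beyond the estimation of a few GARCH parameters. If the innovations are Gaussian and the filter is imperfect, each residual is a normal scale mixture. So are the hypergeometric and Student laws. One therefore needs to know which features of the innovation law can be separated from errors in the filter, and at what cost.

This paper answers that question for the nonparametric ARCH model

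$$X_t=e^{g(W_t)}\varepsilon_t,\qquad W_t=(X_{t-1},\dots,X_{t-d}),\tag{1}$$

where the innovations are i.i.d. with density $f$, and $g$ has smoothness $s$. Define the *scale scores*

$$D_j(x)=\frac1{f(x)}\,\frac{\partial^j}{\partial u^j}\bigl\{e^{-u}f(e^{-u}x)\bigr\}\Big|_{u=0}.$$

Classical semiparametric theory removes from the score for the shape of $f$ only its projection on $D_1$, whatever the values of $s$ and $d$. I show that the attainable information is found by removing the projection on $D_1,\dots,D_k$, where

$$k=\max\{1,\lfloor d/(2s)\rfloor\}.\tag{2}$$

No procedure can use these $k$ directions uniformly over $g$. Every direction orthogonal to them can be used as efficiently as if the innovations were observed.

At the Gaussian law, the excluded directions are the even Hermite polynomials up to degree $2k$. Kurtosis carries no usable $\sqrt n$-information once $s\le d/4$, the sixth cumulant carries none once $s\le d/6$, and so on. For estimation, the result exhibits infinitely many regimes in which the parametric rate is attainable, the classical bound is not, and a different bound is sharp. For Student innovations with seven degrees of freedom and Lipschitz log-volatility, the optimal variance is 8.4 times the classical bound with four lags, and 42 times that bound with six.

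The lower bound comes from oscillations of $g$ finer than the spacing of the data. These can have amplitude $n^{-s/d}$, and they act like random rescalings of single observations. Changing their $j$th moment moves $f$ in the direction $D_j$ by $n^{-js/d}$, which reaches $n^{-1/2}$ when $j\le d/(2s)$. The upper bound comes from a statistic whose bias is a product of the errors of $k+1$ separately trained, undersmoothed filters.

The paper relates to three literatures. The first concerns inference from residuals. Bontemps and Meddahi (2005) and Kulperger and Yu (2005) treat parametric filters. Müller, Schick and Wefelmeyer (2009) and Neumeyer and Selk (2013) treat nonparametric autoregressions, with enough smoothness that only first-order filtering errors matter.

The second concerns the limits of information bounds. The classical bound for conditionally parametric models is studied by Severini and Wong (1992). Ritov and Bickel (1990) show that such bounds can fail because the $\sqrt n$ rate fails. The threshold $s=d/4$ and the rate $n^{-4s/(4s+d)}$ are known for residual variance in regression with independent observations (Robins et al., 2008; Shen et al., 2020). From Wang et al. (2008) and Shen et al. (2020) I take the ideas of moment-matched priors and small clusters of design points. Here the design is generated by the observations, and the aim is an exact constant.

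The third concerns higher-order orthogonality. Projection off higher derivatives of a likelihood is an established way to reduce bias (Waterman and Lindsay, 1996; Bonhomme, Jochmans and Weidner, 2024; see also Mackey, Syrgkanis and Zadik, 2018). The contribution here is that this projection is *necessary*, at an exactly identified order, and efficient at that order. I know of no earlier staircase of sharp $\sqrt n$ bounds indexed by nuisance smoothness. The construction also uses the separate training samples of Newey and Robins (2018) and the predictable regression weights of Deshpande et al. (2018).

Section 2 sets out the model. Section 3 states the general results, and Section 4 applies them to heavy-tailed families. Section 5 concludes. Appendix A contains the proofs.

## 2 The volatility model

### 2.1 Assumptions

The sample is $X_{1-d},\dots,X_n$, generated by (1), and its law is $P_{g,f}$. For definiteness, the $d$ starting values are independent standard normal variables, independent of the innovations. The upper bounds hold for arbitrary starting values.

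Let $r=\lceil s\rceil-1$. The Banach space $C^s$, with norm $\|\cdot\|_s$, consists of functions on $\mathbb R^d$ whose derivatives up to order $r$ are bounded and whose derivatives of order $r$ are Hölder with exponent $s-r$. A statement holds *uniformly* if it is uniform in $g$ on every bounded subset of $C^s$. Procedures may use $s$ and $d$, but no bound on $\|g\|_s$. Throughout, $k$ is given by (2).

Write $\lambda(u,x)=e^{-u}f(e^{-u}x)/f(x)$. The reference density $f$ satisfies the following conditions for some $\tau>0$.

**(A1)** *(Density.)* The density $f$ is positive, bounded and infinitely differentiable, and $\mathrm E|\varepsilon|^\tau<\infty$.

**(A2)** *(Smoothness in scale.)* There is a function $B\ge1$ with $\mathrm Ee^{\tau B(\varepsilon)}<\infty$ such that $|\partial_u^j\log\lambda(u,x)|\le C_jB(x)$ for $|u|\le1$ and every $j\ge1$.

The Gaussian density satisfies these conditions with $B(x)=1+x^2$. The heavy-tailed families of Section 4.1 satisfy them with $B=1$.

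### 2.2 Scale scores

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(f)$. Put $D_0=1$ and $\mathcal D_k=\operatorname{span}(D_1,\dots,D_k)$. Write $\ell^\perp$ for the component of $\ell$ orthogonal to $\mathcal D_k$.

**Lemma 2.1 (Scale scores).** *Under (A1)–(A2), for $\psi\in L^2(f)$ and each $q$,*

$$\mathrm E\,\psi(e^u\varepsilon)=\sum_{j=0}^q\frac{u^j}{j!}\langle\psi,D_j\rangle+O(\|\psi\|\,|u|^{q+1}),\qquad u\to0.\tag{3}$$

*The $D_j$ are linearly independent, have mean zero for $j\ge1$, and satisfy*

$$\mathrm E\bigl[|\varepsilon|^{iy}D_j(\varepsilon)\bigr]=(iy)^j\,\mathrm E|\varepsilon|^{iy},\qquad y\in\mathbb R.\tag{4}$$

*If $f=\phi$, then $\mathcal D_k$ is spanned by the Hermite polynomials $He_2,He_4,\dots,He_{2k}$.*

A sequence of densities $f_n$ is a *local alternative with score $\ell$* if $\sqrt n(\sqrt{f_n}-\sqrt f)\to\frac12\ell\sqrt f$ in $L^2(dx)$. Every mean-zero $\ell\in L^2(f)$ occurs. Indeed, one may take $x=n^{-1/2}$ in the path

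$$f\,(1+x\ell/2)^2/(1+x^2\|\ell\|^2/4).\tag{5}$$

## 3 Inference with unknown volatility

Assumptions (A1)–(A2) are maintained in this section.

### 3.1 Recoverable moments

**Theorem 3.1 (Recoverable moments).** *Let $\psi\in L^2(f)$ have mean zero. There are statistics $S_n$, computed from the returns, such that*

$$S_n=\frac1{\sqrt n}\sum_{t=1}^n\psi(\varepsilon_t)+o_p(1)\tag{6}$$

*uniformly under $P_{g,f}$, if and only if $\psi\perp\mathcal D_k$. In that case (6) also holds uniformly under every local alternative.*

*Remark (Comparison with a single filter).* A rate-optimal estimate of $g$ has error $n^{-s/(2s+d)}$. If $\psi\perp\mathcal D_j$, the resulting bound on plug-in bias is $n^{-(j+1)s/(2s+d)}$. This is $o(n^{-1/2})$ only for $j>d/(2s)$. When $2s\le d$, that route gives up one more direction than Theorem 3.1.

### 3.2 Observational equivalence

The next result shows that volatility can imitate every direction in $\mathcal D_k$. Total variation distance is denoted by $\mathrm{TV}$.

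**Theorem 3.2 (Observational equivalence).** *Let $f_n^0,f_n^1$ be local alternatives whose scores differ by an element of $\mathcal D_k$. For every $g_0\in C^s$ and $\eta>0$, there are $L<\infty$ and priors $\Pi_n^0,\Pi_n^1$ on $\{\|g-g_0\|_s\le L\}$ such that*

$$\limsup_n\ \mathrm{TV}\Bigl(\int P_{g,f_n^0}\,d\Pi_n^0(g),\ \int P_{g,f_n^1}\,d\Pi_n^1(g)\Bigr)\le\eta.$$

*The same $\Pi_n^0$ can be used for any finite collection of such pairs. Unless $d/(2s)\in\{2,3,\dots\}$, the radius $L$ can be any positive number.*

### 3.3 Local asymptotic power

Fix $\alpha\in(0,1)$. A sequence of tests $T_n$ of the hypothesis that the innovation density is $f$ is *valid* if $\mathrm E_{g,f}T_n\le\alpha+o(1)$ uniformly. Define

$$\mathcal E_k(\ell)=\Phi\bigl\{\|\ell^\perp\|-\Phi^{-1}(1-\alpha)\bigr\}.$$

**Theorem 3.3 (Power envelope).** *Let $f_n$ be a local alternative with score $\ell$.*

*(i) Every valid test satisfies*
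$$\lim_{L\to\infty}\ \limsup_n\ \inf_{\|g\|_s\le L}\mathrm E_{g,f_n}T_n\le\mathcal E_k(\ell).$$

*(ii) There is a valid test whose power converges uniformly to $\mathcal E_k(\ell)$.*

*(iii) Suppose $d/(2s)\notin\{2,3,\dots\}$. For every valid test, $\liminf_n\mathrm E_{g,f_n}T_n\le\mathcal E_k(\ell)$ for all $g$ in a dense $G_\delta$ subset of $C^s$.*

By part (iii), the loss of power occurs at a generic fixed volatility function, and not only along least favourable sequences.

### 3.4 Efficient estimation

Consider a family $\{f_\theta:\theta\in\Theta\}$, with $\Theta$ a compact interval. Let $\ell_\theta=\partial_\theta\log f_\theta$ and $I_k(\theta)=\|\ell_\theta^\perp\|^2$, with the projection computed at $f_\theta$. The classical efficient information is $I_1(\theta)$, because the scores for $g$ have the form $u(W_t)D_1(\varepsilon_t)$.

**(B1)** *(Regularity.)* The function $f_\theta(x)$ is positive, bounded and smooth in $(\theta,x)$, and $\sup_\theta\mathrm E_\theta|\varepsilon|^\tau<\infty$ for some $\tau>0$. Each function $\partial_\theta^i(x\partial_x)^j\log f_\theta(x)$, with $0\le i\le2$ and $j\ge1$, is bounded.

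**(B2)** *(Identification.)* On $\Theta$, $I_k(\theta)>0$, and $v(\theta)=\operatorname{Var}_\theta\log|\varepsilon|$ has a nonzero derivative.

Assumption (B1) implies (A1)–(A2) at each $\theta$. The condition on $v$ serves only to supply a starting value.

**Theorem 3.4 (Efficiency bound).** *Assume (B1)–(B2).*

*(i) There is an estimator such that, uniformly in $g$ and $\theta$,*
$$\sqrt n(\widehat\theta_n-\theta)=\frac1{I_k(\theta)\sqrt n}\sum_{t=1}^n\ell_\theta^\perp(\varepsilon_t)+o_p(1)\ \Rightarrow\ \mathrm N\bigl(0,I_k(\theta)^{-1}\bigr).$$

*(ii) Let $\theta_0$ be interior to $\Theta$, and let $w(x)$ be a bounded, nonnegative, nondecreasing function of $|x|$. Every estimator $\widetilde\theta_n$ satisfies*
$$\lim_{L\to\infty}\liminf_n\sup_{\substack{\|g\|_s\le L\\ \sqrt n|\theta-\theta_0|\le L}}\mathrm E_{g,f_\theta}\,w\{\sqrt n(\widetilde\theta_n-\theta)\}\ \ge\ \mathrm E\,w\{I_k(\theta_0)^{-1/2}Z\},$$
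*where $Z\sim\mathrm N(0,1)$.*

## 4 Heavy-tailed families

### 4.1 Interior inference

For $c>3/2$, the hypergeometric law of Lawford (2026) is the law of $Z/\sqrt\Lambda$, where $\Lambda\sim\operatorname{Beta}(1,c-3/2)$ is independent of $Z$. Below, $(a)_j$ is the rising factorial.

**Proposition 4.1 (Hypergeometric and Student families).** *For every $k$, conditions (B1)–(B2) hold for the hypergeometric family on compact subintervals of $c>3/2$, and for the Student family on compact subintervals of $\nu>0$. For the Student family,*

$$I_k(\nu)=\frac14\sum_{j>k}\frac{(j-1)!\,(\frac12)_j}{j\,(\frac\nu2)_j\,(\frac{\nu+1}2)_j}\cdot\frac{\nu+4j-1}{\nu+2j-1}.\tag{7}$$

Every term of (7) is positive, so every step of the staircase is present. The table evaluates (7) for $s=1$ and $\nu=7$, which is approximately the value Lawford fits to filtered S&P 500 returns.

| Number of lags $d$ | 1–3 | 4–5 | 6–7 | 8–9 |
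|---|---|---|---|---|
| $k$ | 1 | 2 | 3 | 4 |
| Optimal variance relative to the classical bound | 1 | 8.4 | 42 | 155 |

### 4.2 Boundary inference

Lemma 2.1 and Theorem 3.1 give the following rule.

**Corollary 4.2 (Hermite moments).** *Let $f=\phi$. The moment $\psi=He_m$ is recoverable in the sense of (6) for every odd $m$, and for even $m\ge4$ exactly when $s>d/m$.*

For $s\le d/4$, therefore, no filter makes the residual kurtosis statistic uniformly equivalent to its counterpart computed from the true innovations.

Some symmetric alternatives retain local power at every smoothness. Contamination of $\mathrm N(0,1)$ by a fraction $n^{-1/2}$ of $\mathrm N(0,1+u)$, $0<u<1$, has score $\sum_{j\ge1}u^jHe_{2j}/(2^jj!)$. Hence

$$\|\ell^\perp\|^2=\sum_{j>k}\binom{2j}{j}\Bigl(\frac u2\Bigr)^{2j}.$$

The Student score in $1/\nu$ at the boundary is $He_2+He_4/4$, and it is removed entirely when $k\ge2$. The rate of detection then changes.

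**Theorem 4.3 (Student detection boundary).** *Let $s<d/4$ and $r_n=n^{-4s/(4s+d)}$, and let $\nu_n\to\infty$.*

*(i) If $\nu_n^{-1}=o(r_n)$, every valid test of Gaussian innovations has power at most $\alpha+o(1)$ against $t_{\nu_n}$ innovations, at every fixed $g\in C^s$.*

*(ii) If $s\le1$ and $\nu_n^{-1}/r_n\to\infty$, there is a test whose two error probabilities tend to zero uniformly.*

Part (i) applies even when the returns are in fact i.i.d.

*Remark (The hypergeometric boundary).* The hypergeometric path is not differentiable in quadratic mean at $c=3/2$, as Lawford notes. Its extreme observations cannot be imitated by bounded volatility. For $c\le5/2$ and $x\ge1$,

$$\Pr(|\varepsilon|>x)\ge\Pr(|Z|>1)\Pr(\Lambda\le x^{-2})\ge0.3\,(c-3/2)\,x^{-2}.$$

Suppose $c_n\downarrow3/2$ and $n(c_n-3/2)/\log n\to\infty$. Reject when $\max_t|X_t|>K_n\sqrt{\log n}$, with $K_n\to\infty$ slowly enough. Both error probabilities then tend to zero uniformly, for all $s$ and $d$.

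## 5 Conclusion

Leaving the volatility function unspecified costs exactly the first $k$ scale scores. This one fact determines which innovation moments can be recovered, the local power of tests of conditional normality, and the precision with which a tail parameter can be estimated.

The model has finitely many lags, bounded log-volatility and no conditional mean, so it does not contain GARCH(1,1) itself. The lower bounds carry over to any larger model, but attainment in such models is not proved here. I also do not prove a matching upper bound in Theorem 4.3 for $s>1$. The procedures are asymptotic, and their finite-sample tuning remains to be studied.

## Appendix A Proofs

Proposition A.2 supplies the upper bounds in Section 3, and Lemma A.5 supplies all the lower bounds. The constant $C$ may change from line to line. Distances in $\mathbb R^d$ are in the maximum norm, and $\mathcal F_t$ is the history through time $t$. Write $H^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$, so that $\mathrm{TV}\le H$ and $H^2\le\int(p'-p)^2/p$.

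### A.1 Preliminaries

**Proof of Lemma 2.1.** By (A2) and the chain rule, for $|u|\le1$,

$$e^{-C|u|B}\le\lambda\le e^{C|u|B},\qquad|\partial_u^j\lambda|\le C_jB^je^{C|u|B}.\tag{8}$$

These upper bounds lie in $L^2(f)$ for small $u$. Taylor's formula in $\mathrm E\psi(e^u\varepsilon)=\langle\psi,\lambda(u,\cdot)\rangle$ gives (3).

Taking $\psi(x)=|x|^{iy}$ gives (4), and $y=0$ gives the zero means. By (4), a linear relation among the $D_j$ gives a polynomial in $y$ that vanishes near zero, so the relation is trivial.

If $f=\phi$, then $\lambda=\exp\{-u+(1-e^{-2u})x^2/2\}$. Thus $D_1,\dots,D_k$ are $k$ independent, even, mean-zero polynomials of degree at most $2k$. They span all such polynomials. ∎

Call a class of innovation densities *regular* if its members are uniformly bounded, are uniformly bounded below on each compact set, and have uniformly bounded $\mathrm E|\varepsilon|^\tau$. Over such a class, $\xi_t=\log|\varepsilon_t|-\mathrm E\log|\varepsilon_t|$ has a uniformly bounded moment generating function near zero.

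The following facts are uniform over a regular class and over $\|g\|_\infty\le L$. Given $\mathcal F_{t-1}$, the vector $W_{t+d}$ has a density that is bounded above, and bounded below on any fixed cube. By Doeblin's theorem, the chain $(W_t)$ converges to its stationary law $\pi$ geometrically in total variation, uniformly in the starting point. The density of $\pi$ obeys the same bounds. This has two consequences.

**(M1)** Finitely many segments of the sample, each preceded by a gap of length $\lceil\log^2n\rceil$, can be replaced by independent stationary segments at total variation cost $o(1)$.

**(M2)** On a stationary segment of length $m$, $\operatorname{Var}\sum_tG(W_t)\le Cm\|G\|_\infty\int|G|\,d\pi$.

### A.2 Construction of the statistic

In this subsection the true innovation density $f_*$ belongs to a regular class, and $\mathrm E\log|\varepsilon|$ is known. Thus $Y_t=\log|X_t|-\mathrm E\log|\varepsilon|=g(W_t)+\xi_t$ is observed.

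Fix a cube $Q$. Since $k+1>d/(2s)$, we can choose $\gamma\in(0,1)$ and $\kappa$ with

$$\gamma(k+1)s/d>1/2,\qquad0<\kappa<\min\{\gamma s/d,(1-\gamma)/2\}.$$

**Lemma A.1 (An undersmoothed filter).** *From a segment of length $m=\lfloor n/\log n\rfloor$ one can compute a function $\widehat g$ on $Q$, with $g-\widehat g=b+\zeta$, such that the following hold uniformly. With probability tending to one,*

$$\|b\|_\infty\le Cn^{-\gamma s/d}\log^2n,\qquad\|b\|_\infty+\|\zeta\|_\infty\le n^{-\kappa}.$$

*For every nonrandom bounded $G$,*

$$\mathrm E\Bigl(\int_QG\zeta\,d\pi\Bigr)^2\le C\|G\|_\infty^2\,\frac{\log^3n}n.\tag{9}$$

*Proof.* Divide $Q$ into cells of side $h\asymp n^{-\gamma/d}$. For a given cell, let $p(w)$ be the vector of monomials of degree less than $s$ in coordinates rescaled to that cell. Normalise it to have Euclidean length $|p|\le1$, and set it to zero outside the cell. On the cell, $g=p'\beta+\varrho$ with $|\beta|\le C$ and $|\varrho|\le Ch^s$.

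Put $p_t=p(W_t)$ and $\mu=\log^3n/(nh^d)$, so that $\mu\to0$. Define

$$A_0=I,\qquad v_t=\mu A_{t-1}p_t,\qquad A_t=A_{t-1}-v_tp_t',\qquad\widehat\beta=\sum_{t=1}^mv_tY_t,$$

and let $\widehat g=p'\widehat\beta$ on the cell. Both $v_t$ and $A_t$ are $\mathcal F_{t-1}$-measurable, and

$$\beta-\widehat\beta=A_m\beta-\sum_tv_t\varrho(W_t)-\sum_tv_t\xi_t.\tag{10}$$

The first two terms define $b$, and the last defines $\zeta$.

In Frobenius norm, $\|A_t\|^2\le\|A_{t-1}\|^2-\mu|A_{t-1}p_t|^2$. Consequently

$$|v_t|\le C\mu,\qquad\sum_t|v_t|^2\le C\mu,\qquad\|A_{t+d-1}-A_t\|\le d\mu\|A_t\|.\tag{11}$$

It follows that

$$\|A_{t+d}\|^2\le\|A_t\|^2-\tfrac12\mu|A_tp_{t+d}|^2+d^2\mu^3\|A_t\|^2|p_{t+d}|^2.$$

By the density bounds, the eigenvalues of $\mathrm E[p_{t+d}p_{t+d}'\mid\mathcal F_{t-1}]$ lie between $h^d/C$ and $Ch^d$. Therefore $\mathrm E\|A_{t+d}\|^2\le(1-\mu h^d/C)\mathrm E\|A_t\|^2$, and $\mathrm E\|A_m\|^2\le C\exp(-\log^2n/C)$. The first term of (10) is thus smaller than any power of $n$, simultaneously in all cells, with probability tending to one.

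Within each residue class of times modulo $d$, the number of visits to a cell after the first such time is dominated by a binomial variable with success probability $Ch^d$. With probability tending to one, no cell has more than $Cmh^d$ visits. The second term of (10) is then at most $C\mu mh^{d+s}\le Ch^s\log^2n$.

By (11) and the exponential moment of $\xi_t$, each coordinate $M$ of the martingale $\sum_tv_t\xi_t$ satisfies $\mathrm E\exp(\pm\mu^{-1/2}M)\le C$. A union bound gives $\|\zeta\|_\infty\le C\mu^{1/2}\log n$ with probability tending to one.

Finally, $\int_QG\zeta\,d\pi$ is a martingale sum in the $\xi_t$, and each time contributes to at most one cell. Each of the $O(h^{-d})$ cells has $\pi$-measure at most $Ch^d$. By (11), the second moment is at most $C\|G\|_\infty^2h^{-d}h^{2d}\mu$, which is (9). ∎

Now let $f$ be a working density that satisfies (A1)–(A2) and has the same value of $\mathrm E\log|\varepsilon|$ as $f_*$. Let $\psi\perp D_0,\dots,D_k$, with $\sup_x|x\psi'(x)|<\infty$. Fix $q\ge k+1$ with $\kappa(q+1)>1/2$.

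By linear independence, there are bounded functions $\chi_0,\dots,\chi_q$ with $\langle\chi_j,D_i\rangle=j!\,\mathbf 1\{i=j\}$ for $0\le i,j\le q$. By (3), there is a polynomial $R$ of degree at most $q-k-1$ such that

$$\mathrm E_f\psi(e^u\varepsilon)=u^{k+1}R(u)+O(|u|^{q+1}),\qquad\mathrm E_f\chi_j(e^u\varepsilon)=u^j+O(|u|^{q+1}).\tag{12}$$

Compute filters $\widehat g_0,\dots,\widehat g_{k+1}$ on separate segments of length $\lfloor n/\log n\rfloor$, with gaps as in (M1). Let $\mathcal T$ be the times in the remaining segment at which $W_t\in Q$. Define observable coefficients $a_j(w)$ by the polynomial identity

$$\sum_{j=0}^qa_j(w)u^j=R(u)\Bigl[\prod_{l=1}^{k+1}\{u+\widehat g_0(w)-\widehat g_l(w)\}-u^{k+1}\Bigr].\tag{13}$$

With $\widehat\varepsilon_t=X_te^{-\widehat g_0(W_t)}$, put

$$\Psi_t=\psi(\widehat\varepsilon_t)+\sum_{j=0}^qa_j(W_t)\chi_j(\widehat\varepsilon_t).$$

**Proposition A.2 (Bias reduction).** *Uniformly in $g$, $f_*$ and the starting values,*

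$$\sum_{t\in\mathcal T}\{\Psi_t-\psi(\varepsilon_t)\}=o_p(\sqrt n)+O_p\bigl(n^{1-\kappa}\|f_*-f\|_1\bigr).$$

*The statement is also uniform over $(f,\psi,\chi_j)$ with common bounds in (A2) and on $\|\psi\|$, $|x\psi'(x)|$ and $|\chi_j|$.*

*Proof.* By (M1), treat the segments as independent and stationary. Write $\delta_l=g-\widehat g_l=b_l+\zeta_l$. Condition first on training segments for which the supremum bounds of Lemma A.1 hold.

Then $|a_j|\le Cn^{-\kappa}$ and $|\Psi_t-\psi(\varepsilon_t)|\le Cn^{-\kappa}$. The conditionally centred summands therefore contribute $o_p(\sqrt n)$.

Since $\widehat\varepsilon_t=e^{\delta_0(W_t)}\varepsilon_t$, equations (12) and (13) at $u=\delta_0(W_t)$ give

$$\mathrm E[\Psi_t-\psi(\varepsilon_t)\mid\mathcal F_{t-1}]=G(W_t)+O(n^{-\kappa(q+1)})+O(n^{-\kappa}\|f_*-f\|_1),$$

where

$$G=R(\delta_0)\prod_{l=1}^{k+1}\delta_l.$$

The last error term arises from integrating a function bounded by $Cn^{-\kappa}$ against $f_*$ in place of $f$. By (M2), $\sum_{t\in\mathcal T}G(W_t)$ differs by $o_p(\sqrt n)$ from the segment length times $\int_QG\,d\pi$.

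It remains to show, unconditionally, that this integral is $o_p(n^{-1/2})$. Use the identity

$$\prod_{l=1}^{k+1}\delta_l=\prod_{l=1}^{k+1}b_l+\sum_{l=1}^{k+1}\delta_1\cdots\delta_{l-1}\,\zeta_l\,b_{l+1}\cdots b_{k+1}.$$

The first product is $o_p(n^{-1/2})$ by the choice of $\gamma$. In the $l$th remaining term, the multiplier of $\zeta_l$, including $R(\delta_0)$, is independent of segment $l$. It has supremum norm $O_p(n^{-\kappa})$ because $k\ge1$. By (9), its contribution is $O_p(n^{-1/2-\kappa}\log^{3/2}n)$. ∎

### A.3 Random volatility functions

The next bound is of the type obtained by Kabanov, Liptser and Shiryaev (1986). A proof is included.

**Lemma A.3 (Sequential Hellinger bound).** *Let $P^0,P^1$ be laws of the sample with the same initial distribution. Let $H_t$ be the Hellinger distance between their conditional densities at time $t$. If $\mathrm E^0[\mathbf 1_E\sum_tH_t^2]\le\eta$ for an event $E$, then*

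$$\mathrm{TV}(P^0,P^1)\le3\eta^{1/3}+P^0(E^c).$$

*Proof.* We may assume $0<\eta<1$. Put $x=\eta^{2/3}$. Let $\widetilde P$ use the conditional density of $P^1$ at time $t$ if $\sum_{u\le t}H_u^2\le x$, and that of $P^0$ otherwise.

The conditional affinities between $P^0$ and $\widetilde P$ have product at least $1-x/2$. The square root of the product of the two joint densities, divided by the product of these affinities, integrates to one. Hence the joint affinity is at least $1-x/2$, and $\mathrm{TV}(P^0,\widetilde P)\le\sqrt x$.

The laws $\widetilde P$ and $P^1$ agree on $\{\sum_tH_t^2\le x\}$. Therefore

$$\mathrm{TV}(\widetilde P,P^1)\le\widetilde P\Bigl(\sum_tH_t^2>x\Bigr)\le\sqrt x+\eta/x+P^0(E^c).$$

Add the two bounds. ∎

**Lemma A.4 (Prescribed moments).** *Let $m^*$ be the vector of the first $q$ standard normal moments. Every $m$ in some neighbourhood of $m^*$ equals $(\int_0^1J_m^j)_{j=1}^q$ for a function $J_m\in C_c^\infty(0,1)$. The function $J_m$ and each of its derivatives are bounded uniformly in $m$.*

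*Proof.* The set of moment vectors of functions in $C_c^\infty(0,1)$ is convex, since such functions can be rescaled in their argument and concatenated. Its closure contains the curve $(x,\dots,x^q)$.

The point $m^*$ is interior to that closure. Otherwise a supporting hyperplane would give a nonzero nonnegative polynomial with Gaussian mean zero. So $m^*$ is interior to a simplex whose vertices belong to the set.

Concatenate the corresponding $q+1$ functions on intervals whose lengths are the barycentric coordinates of $m$. These lengths are bounded below near $m^*$. ∎

Fix $f$ satisfying (A1)–(A2), a bounded $g_0$, an integer $q\ge1$ and a constant $K$. For $i=0,1$, let $\psi^i$ have mean zero and be a constant plus a function in $C_c^\infty(\mathbb R)$. Put $f^i=f(1+\rho\psi^i)$. Let $U^i$ be random fields on $\mathbb R^d$ with the following properties.

**(a)** $|U^i|\le a$, where $a^{q+1}\le\rho$.

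**(b)** The restrictions of $U^i$ to two sets at distance greater than $h$ are independent.

**(c)** The mixed moments $\mathrm E\prod_{l=1}^jU^i(w_l)$, for $j\le q$ and arbitrary points $w_l$, differ between $i=0$ and $i=1$ by at most $K\rho$.

Let $P^i=\mathrm E\,P_{g_0+U^i,f^i}$. Let $\Delta(w)$ be the squared Hellinger distance between the laws of $e^{U^0(w)}\varepsilon^0$ and $e^{U^1(w)}\varepsilon^1$, where $\varepsilon^i\sim f^i$ is independent of the field.

Only finite-dimensional distributions of the fields are used. We therefore allow a field with i.i.d. values at distinct points. Since the $W_t$ are almost surely distinct, $P^i$ is then the model with log-volatility $g_0$ and i.i.d. innovations distributed as $e^{U^i(w)}\varepsilon^i$.

**Lemma A.5 (Fine-scale volatility).** *There is a bounded integrable function $\bar p$, depending only on $f$, $d$ and $\|g_0\|_\infty$, with the following property. If $a$, $\rho$ and $nh^d$ are sufficiently small, then*

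$$\mathrm{TV}(P^0,P^1)\le3\Bigl(n\int\Delta\,\bar p+Cn^2h^d\rho^2\Bigr)^{1/3}+Cnh^d.$$

*The constant $C$ and the smallness thresholds depend only on $f,d,g_0,q,K,\psi^0,\psi^1$.*

*Proof.* *Step 1: a density bound.* Let

$$p_1(x)=\phi(x)+2\sup_{|u|\le\|g_0\|_\infty+1}e^{-u}f(e^{-u}x),\qquad\bar p=p_1^{\otimes d}.$$

The function $p_1$ is bounded. It is integrable because $\int|\partial_u\{e^{-u}f(e^{-u}x)\}|\,dx=\mathrm E|D_1|$ for every $u$. It bounds the conditional density of each $X_t$ given the past. Hence any collection of distinct $X_t$ has joint density at most $\prod p_1$.

*Step 2: conditional densities.* Put $e_t=X_te^{-g_0(W_t)}$ and $\lambda^i(u,x)=\lambda(u,x)\{1+\rho\psi^i(e^{-u}x)\}$. The likelihood ratio of $P^i$ to $P_{g_0,f}$ through time $t$ is

$$\mathrm E_U\prod_{v\le t}\lambda^i(U^i(W_v),e_v),$$

where the expectation is over the field with the data held fixed.

Join two times $u,v$ if $|W_u-W_v|\le h$. Let $\mathcal A_t$ be the set of earlier times connected to $t$ in the graph on $\{1,\dots,t\}$. By (b), all other times cancel from the ratio of successive likelihoods. The conditional density of $e_t$ is thus $f(x)N^i(x)/M^i$, where

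$$M^i=\mathrm E_U\prod_{v\in\mathcal A_t}\lambda^i(U^i(W_v),e_v),$$

and $N^i(x)$ is the same expectation with the additional factor $\lambda^i(U^i(W_t),x)$.

If $\mathcal A_t$ is empty, then $H_t^2=\Delta(W_t)$. Such times contribute at most $n\int\Delta\bar p$ in expectation.

*Step 3: times with neighbours.* Put $\omega(x)=Ce^{\tau B(x)/5}$. By (8), for $a$ small, $C$ large, $|u|\le a$ and $0\le j\le q+1$,

$$\omega^{-1}\le\lambda^i\le\omega,\qquad|\partial_u^j\lambda|\le\omega,\qquad|\lambda^i-\lambda|\le\rho\omega.$$

Let $r=|\mathcal A_t|+1$ and $\Omega=\prod_{v\in\mathcal A_t}\omega(e_v)$. In $M^i$ and $N^i$, replace each $\lambda^i$ by $\lambda$, and expand the product to total order $q$ in the field values. There are at most $(q+2)^r$ Taylor terms, including the remainders. Properties (a) and (c) give

$$|M^1-M^0|\le C^r\rho\,\Omega,\qquad|N^1(x)-N^0(x)|\le C^r\rho\,\Omega\,\omega(x).$$

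Also $M^1\ge\Omega^{-1}$, and $N^0(x)/M^0$ lies between $\omega(x)^{-1}$ and $\omega(x)$. Therefore $|N^1/M^1-N^0/M^0|\le C^r\rho\,\Omega^2\omega(x)$. Since $\int\omega^3f<\infty$,

$$H_t^2\le C^r\rho^2\,\Omega^4.\tag{14}$$

*Step 4: counting clusters.* Call a set of times *spread* if any two of its elements differ by more than $d$. Let $E$ be the event that every connected set of times is spread.

We have $\mathrm E^0[\omega(e_t)^4\mid\mathcal F_{t-1}]\le\int\omega^5f<\infty$. For a spread set $S$ of size $r$, the windows $\{t-d,\dots,t\}$, $t\in S$, are disjoint. Successive conditioning gives, for $G\ge0$,

$$\mathrm E^0\Bigl[G\bigl((W_t)_{t\in S}\bigr)\prod_{t\in S}\omega(e_t)^4\Bigr]\le C^r\int G\prod_{t\in S}\bar p(w_t)\,dw_t.$$

If $S$ is connected, it contains one of $r^{r-2}$ spanning trees. Integrating leaf by leaf bounds the contribution of each tree by $C^rh^{d(r-1)}$. Different times $t$ give different sets $\mathcal A_t\cup\{t\}$. Hence (14) yields

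$$\mathrm E^0\Bigl[\mathbf 1_E\sum_{t:\mathcal A_t\ne\emptyset}H_t^2\Bigr]\le\rho^2\sum_{r\ge2}\frac{n^r}{r!}\,r^{r-2}C^rh^{d(r-1)}\le Cn^2h^d\rho^2,$$

provided $nh^d$ is small.

*Step 5: overlapping windows.* On $E^c$, choose a shortest path $t_1,\dots,t_r$ in the graph whose endpoints satisfy $1\le t_r-t_1\le d$. By minimality, every other pair of times on this path differs by more than $d$. There are at most $dn^{r-1}$ choices of such times.

Use the density bound of Step 1. Integrating $W_{t_{r-1}},\dots,W_{t_2}$ along the path gives a factor $(Ch^d)^{r-2}$. The constraint $|W_{t_r}-W_{t_1}|\le rh$ places each of $X_{t_r-1},\dots,X_{t_r-d}$ within $rh$ of an earlier variable. Integrating these in that order gives a factor $C(rh)^d$. Thus

$$P^0(E^c)\le C\sum_{r\ge2}r^d(Cnh^d)^{r-1}\le Cnh^d.$$

Lemma A.3 completes the proof. ∎

### A.4 Proofs for Section 3

**Proof of Theorem 3.2.** Let the scores be $\ell^0,\ell^1$, with $\ell^0-\ell^1=\sum_{j\le k}\beta_jD_j$. Subadditivity of $H^2$ over independent innovations shows that any two local alternatives with scores $\ell,\ell'$ satisfy

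$$\limsup_n\ \sup_g\ \mathrm{TV}(P_{g,f_n},P_{g,f_n'})\le\tfrac12\|\ell-\ell'\|.\tag{15}$$

If $k=1$, take point masses at $g_0$ and $g_0+\beta_1/\sqrt n$. Multiplying the innovations by $e^{\beta_1/\sqrt n}$ adds $\beta_1D_1$ to their score, so (15) proves the claim.

Suppose $k\ge2$, so that $2ks\le d$. Fix $\delta\in(0,1)$. Choose functions $\psi^i$ as in Lemma A.5 with $\|\psi^i-\ell^i\|\le\delta$, and put $\rho=n^{-1/2}$. By (15), replacing both $f_n^i$ by $f(1+\rho\psi^i)$ costs at most $\delta+o(1)$.

Apply Lemma A.4 with $q=k$. Put $a_n=K_0n^{-1/(2k)}$ and

$$m_j=m_j^*+j!\,\beta_j\,n^{-1/2}a_n^{-j},\qquad j\le k.$$

For $K_0$ large, $m$ lies in the required neighbourhood for all $n$. With $\upsilon$ uniform on $(0,1)$, let $V^0=a_nJ_{m^*}(\upsilon)$ and $V^1=a_nJ_m(\upsilon)$. Their $j$th moments differ by exactly $j!\,\beta_j/\sqrt n$.

Choose $\varphi\in C_c^\infty((0,1)^d)$ with values in $[0,1]$, equal to one on the unit cube outside a set of volume at most $\delta^2$. For a constant $\varkappa>0$, put $h=(\varkappa/n)^{1/d}$ and

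$$U^i(w)=\sum_{z\in\mathbb Z^d}V_z^i\,\varphi(w/h-z),$$

where the $V_z^i$ are independent copies of $V^i$.

Property (a) holds for large $n$ because $a_n^{k+1}=o(n^{-1/2})$. Property (b) is immediate. Property (c) holds because each mixed moment is a product of moments of $V^i$ and of factors in $[0,1]$.

Let $\varphi_h(w)=\sum_z\varphi(w/h-z)$, and take $N^i$ as in Lemma A.5 with $\mathcal A_t$ empty. Taylor's formula gives, uniformly in $w$,

$$\sqrt n(N^1-N^0)=\psi^1-\psi^0+\sum_{j\le k}\beta_j\varphi_h(w)^jD_j+o(1)\,\omega,\qquad\frac1{N^0}=1+o(1)\,\omega^2.$$

Hence $n\Delta(w)\le4\delta^2+o(1)$ where $\varphi_h(w)=1$. Elsewhere $n\Delta(w)\le C_0+o(1)$, with $C_0$ independent of $\delta$.

The set $\{\varphi_h\ne1\}$ is periodic with period $h\to0$, so its $\bar p$-integral is at most $\delta^2\int\bar p+o(1)$. Thus

$$\limsup_n\ n\int\Delta\bar p\le(4+C_0)\,\delta^2\int\bar p.$$

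The other two terms in Lemma A.5 are constant multiples of $\varkappa$. Choose $\delta$ small and then $\varkappa$ small. The laws of $g_0+U^i$ are then priors with the required total variation bound.

Finally,

$$\|U^i\|_s\le Ca_nh^{-s}=O(n^{s/d-1/(2k)}).$$

This is bounded, and tends to zero if $2ks<d$. The law of $U^0$ depends only on $K_0$, $\varphi$ and $\varkappa$, which can be chosen to serve finitely many pairs. ∎

**Proof of Theorem 3.1.** Suppose $\psi\perp\mathcal D_k$. Because $C_c^\infty(\mathbb R)$ is dense in $L^2(f)$, the functions $\chi_j$ can be chosen in it. Approximate $\psi$ by a function in $C_c^\infty$, and subtract small multiples of $\chi_0,\dots,\chi_k$. This gives $\widetilde\psi\in C_c^\infty$, orthogonal to $D_0,\dots,D_k$ and arbitrarily close to $\psi$.

Apply Proposition A.2 to $\widetilde\psi$ with $f_*=f$. The statistic $n^{-1/2}\sum_{\mathcal T}\Psi_t$ differs from $n^{-1/2}\sum_{t\le n}\psi(\varepsilon_t)$ by $o_p(1)$ plus a martingale of variance at most

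$$\|\widetilde\psi-\psi\|^2+\|\psi\|^2\Bigl\{\sup_{t>d}\Pr(W_t\notin Q)+o(1)\Bigr\}.$$

For each $j$, choose $\widetilde\psi$ and $Q$ so that the difference exceeds $1/j$ with probability less than $1/j$, for all $\|g\|_s\le j$ and all large $n$. Letting $j$ increase slowly with $n$ gives (6).

Under a local alternative, the law of $(\varepsilon_1,\dots,\varepsilon_n)$ is contiguous to its law under $f$. Applying this along arbitrary bounded sequences $g_n$ transfers (6) uniformly.

Conversely, suppose (6) holds. By contiguity and Le Cam's third lemma, $S_n\Rightarrow\mathrm N(\langle\psi,\ell\rangle,\|\psi\|^2)$ uniformly under a local alternative with score $\ell$. The same limit holds after mixing over any priors on a bounded subset of $C^s$. By Theorem 3.2, the limits for $\ell=0$ and for any $\ell\in\mathcal D_k$ coincide. Thus $\psi\perp\mathcal D_k$. ∎

**Proof of Theorem 3.3.** Let $f_n^0$ have score $\ell^\perp$. For each $g$, a test based on the returns is a randomised test based on the innovations. The Neyman–Pearson lemma and local asymptotic normality give $\mathrm E_{g,f_n^0}T_n\le\mathcal E_k(\ell)+o(1)$ uniformly. Theorem 3.2, with $f_n^1=f_n$, then gives

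$$\limsup_n\int\mathrm E_{g,f_n}T_n\,d\Pi_n^1(g)\le\mathcal E_k(\ell)+\eta.\tag{16}$$

This proves (i).

For (ii), take $\psi=\ell^\perp$ in Theorem 3.1, and reject when $S_n>\|\ell^\perp\|\Phi^{-1}(1-\alpha)$. Under $f_n$, the limiting mean and variance of $S_n$ both equal $\|\ell^\perp\|^2$. If $\ell^\perp=0$, use $T_n=\alpha$.

For (iii), consider the set of $g$ such that $\mathrm E_{g,f_n}T_n<\mathcal E_k(\ell)+1/j$ for some $n\ge j$. It is open, since rescaling a density is continuous in $L^1$. It is dense by (16), since the priors can be placed in any ball. Intersect these sets over $j$ and apply Baire's theorem. ∎

**Proof of Theorem 3.4.** *(i)* Rescale the family so that $\mathrm E_\theta\log|\varepsilon|=0$. This shifts $g$ by a bounded constant and adds a multiple of $D_1$ to the score. It preserves the bounds in (B1), and leaves the random variable $\ell_\theta^\perp(\varepsilon)$ unchanged. The family is a regular class.

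Put $\psi_\theta=\ell_\theta^\perp/I_k(\theta)$. By (B1), the functions $D_j$, $xD_j'$ and $x\ell_\theta'$ are bounded uniformly in $\theta$. The Gram matrix of $D_0,\dots,D_q$ is continuous and nonsingular on $\Theta$. Taking the $\chi_j$ in their span shows that Proposition A.2 applies uniformly to the pairs $(f_\theta,\psi_\theta)$.

The first two $\theta$-derivatives of $\log f_\theta$ grow at most logarithmically in $|x|$. Hence $\|f_\theta-f_\vartheta\|_1\le C|\theta-\vartheta|$, and

$$\mathrm E_\theta\psi_\vartheta=\theta-\vartheta+O(|\theta-\vartheta|^2).$$

Also $\psi_\vartheta\to\psi_\theta$ in $L^2(f_\theta)$ as $\vartheta\to\theta$, uniformly in $\theta$.

Given an estimate $\vartheta\in\Theta$ computed from earlier data, apply the construction of Section A.2 to a fresh stretch of $m$ observations, with working pair $(f_\vartheta,\psi_\vartheta)$. Put

$$\vartheta^+=\vartheta+|\mathcal T|^{-1}\sum_{t\in\mathcal T}\Psi_t.$$

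By (M1)–(M2), $|\mathcal T|/m=\pi(Q)+o_p(1)$. Conditionally on the earlier data, Proposition A.2 gives

$$\vartheta^+-\theta=\frac1{|\mathcal T|}\sum_{t\in\mathcal T}\{\psi_\vartheta(\varepsilon_t)-\mathrm E_\theta\psi_\vartheta\}+o_p(m^{-1/2})+O_p\bigl(m^{-\kappa}|\vartheta-\theta|+|\vartheta-\theta|^2\bigr).\tag{17}$$

Start with stretches of length $m=\lfloor n/\log n\rfloor$. On the first, train a filter by Lemma A.1, and average $\{Y_t-\widehat g(W_t)\}^2$ over the later times with $W_t\in Q$. This estimates $v(\theta)$ to order $m^{-\kappa}$. By (B2), it gives $\vartheta-\theta=O_p(m^{-\kappa})$.

Make $\lceil1/(2\kappa)\rceil$ updates on fresh stretches, projecting each onto $\Theta$. By (17), the error is then $O_p(m^{-1/2})$. A final update, without projection, on the remaining $n-o(n)$ observations gives

$$\sqrt n(\vartheta^+-\theta)=\frac1{\pi(Q)\sqrt n}\sum_{t=1}^n\mathbf 1\{W_t\in Q\}\,\psi_\theta(\varepsilon_t)+o_p(1).$$

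Let $Q$ increase slowly to $\mathbb R^d$, as in the proof of Theorem 3.1. This proves (i).

*(ii)* Work at $f=f_{\theta_0}$, and let $\widetilde f_x$ be the path (5) with $\ell=\ell_{\theta_0}^\perp$. It is differentiable in quadratic mean at zero, with information $I_k(\theta_0)$.

Fix a finite set $S\subset\mathbb R$ and $\eta>0$. For $y\in S$, the scores of $\widetilde f_{y/\sqrt n}$ and $f_{\theta_0+y/\sqrt n}$ differ by an element of $\mathcal D_k$. Apply Theorem 3.2 with a common prior $\Pi_n^0$. For $L$ large, the maximal risk in (ii) is at least

$$\max_{y\in S}\int\mathrm E_{g,\widetilde f_{y/\sqrt n}}\,w\{\sqrt n(\widetilde\theta_n-\theta_0)-y\}\,d\Pi_n^0(g)-\eta\|w\|_\infty-o(1).$$

Since $\Pi_n^0$ does not depend on $y$, the first term is the maximal risk of a randomised estimator based on an i.i.d. sample from $\widetilde f_{y/\sqrt n}$.

The local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11) states that the supremum over finite $S$ of the lower limit of such risks is at least $\mathrm Ew\{I_k(\theta_0)^{-1/2}Z\}$. The bound applies to the minimax risk over each $S$, so the estimator may depend on $S$ and $\eta$. Let $\eta\to0$ and take the supremum over $S$. ∎

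### A.5 Proofs for Section 4

**Proof of Proposition 4.1.** The hypergeometric density is

$$f_c(x)=\int_0^1\sqrt y\,\phi(x\sqrt y)\,(c-\tfrac32)(1-y)^{c-5/2}\,dy.$$

Differentiate under the integral and split it at $y=1/2$. Uniformly on compact sets of $c>3/2$,

$$|\partial_c^i(x\partial_x)^jf_c(x)|\le C(1+|x|)^{-3},\qquad f_c(x)\ge C^{-1}(1+|x|)^{-3}.$$

This gives (B1). The beta integral gives

$$\mathrm E|\varepsilon|^{iy}=\mathrm E|Z|^{iy}\,\frac{\Gamma(1-iy/2)\,\Gamma(c-1/2)}{\Gamma(c-1/2-iy/2)}.$$

Thus $v(c)$ is a constant minus $\frac14(\log\Gamma)''(c-\frac12)$, and its derivative is nonzero. If $\ell_c\in\mathcal D_k$, then (4) would make $\partial_c\log\mathrm E|\varepsilon|^{iy}$ a polynomial in $y$. Its modulus grows like $\log|y|$, so $I_k(c)>0$.

For the Student family, (B1) follows by differentiating the log-density, and

$$v(\nu)=\frac{\pi^2}8+\frac14(\log\Gamma)''(\nu/2)\tag{18}$$

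has a nonzero derivative.

Put $y=\nu/(\nu+x^2)$. This variable has the $\operatorname{Beta}(a,b)$ density $p$, with $a=\nu/2$ and $b=1/2$. We have

$$D_1=\nu-(\nu+1)y,\qquad D_{j+1}=D_1D_j-xD_j',\qquad x\partial_xy=-2y(1-y).$$

By linear independence, $D_0,\dots,D_k$ therefore span the polynomials in $y$ of degree at most $k$. The score is $\frac12\log y$ plus an affine function of $y$.

The Jacobi polynomials $P_j=p^{-1}\partial_y^j\{y^j(1-y)^jp\}$ form a complete orthogonal system. Integration by parts gives, for $j\ge1$,

$$\mathrm E[P_j\log y]=-(j-1)!\,\frac{(b)_j}{(a+b)_j},\qquad\mathrm EP_j^2=j!\,(a+b+j-1)_j\,\frac{(a)_j(b)_j}{(a+b)_{2j}}.$$

Parseval's identity gives (7). ∎

**Proof of Theorem 4.3.** Take $h\asymp n^{-2/(4s+d)}$ with $1/h$ an integer. Then

$$h^{2s}\asymp r_n,\qquad n^2h^d\asymp r_n^{-2},\qquad nh^d\to0.$$

*(i)* A Student variable is $e^VZ$, with $V=-\frac12\log(\chi_\nu^2/\nu)$ independent of $Z$. Put $a_n=(2\nu_n)^{-1/2}$. The mean of $V$ is $O(\nu^{-1})$, its variance is asymptotic to $a_n^2$, and its $j$th cumulant is $O(\nu^{1-j})$ for $j\ge2$. Hence all moments of $V/a_n$ converge to standard normal moments.

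Choose $q'$ with $r_n^{(q'+1)/2}=o(1/n)$. By Lemma A.4, there is a function $J_n$ such that $a_nJ_n(\upsilon)$ has the same first $q'$ moments as $V$, where $\upsilon$ is uniform on $(0,1)$.

The map $u\mapsto e^{-u}\phi(e^{-u}\,\cdot)$ has derivatives of every order that are bounded in $L^1$. By Taylor's formula, the laws of $e^VZ$ and $e^{a_nJ_n(\upsilon)}Z$ are within $o(1/n)$ in total variation. We may therefore replace the Student model by the model $P^1$ of Lemma A.5, with $f=\phi$, $g_0=g$, $\psi^i=0$, and a field $U^1$ of i.i.d. copies of $a_nJ_n(\upsilon)$.

Extend $J_n$ periodically. Choose $\varphi\in C_c^\infty((-1,2)^d)$ equal to one on $[0,1]^d$. With independent uniform variables $\upsilon_z$, put

$$U^0(w)=a_nJ_n\Bigl(\sum_{z\in\mathbb Z^d}\upsilon_z\,\varphi(w/h-z)\Bigr).$$

At each $w$, at least one $\upsilon_z$ has coefficient one, so the sum is uniform modulo one. Thus $U^0(w)$ and $U^1(w)$ have the same law, and $\Delta=0$.

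Apply Lemma A.5 with range $3h$, $q=1$ and $\rho=Ca_n^2$. Since $n^2h^d\rho^2\le C(\nu_nr_n)^{-2}\to0$, it gives $\mathrm{TV}(P^0,P^1)\to0$. Moreover, $\|U^0\|_s\le Ca_nh^{-s}\to0$. So $P^0$ is a mixture of Gaussian-innovation models over a bounded subset of $C^s$. A valid test rejects under it with probability at most $\alpha+o(1)$.

*(ii)* The Gaussian law and the Student laws with $\nu\ge1$ form a regular class. By (M1), take two independent stationary segments of length $m=\lfloor n/3\rfloor$.

Divide $[0,1]^d$ into cells of side $h$, and let $N$ be the number of cells visited by both segments. For each such cell, let $Y$ and $Y'$ be the values of $\log|X_t|$ at the first visit in each segment. Let $\widehat v$ be the average of $\frac12(Y-Y')^2$ over these cells.

After any visit, the conditional expected number of later visits to the same cell is at most $C(h+nh^d)=o(1)$. Together with (M2), this shows that a segment visits $m\pi(S)\{1+o_p(1)\}$ distinct cells of any fixed union $S$ of cells, provided $m\pi(S)\to\infty$. Apply this first to $[0,1]^d$, and then, conditionally, to the cells visited by the first segment. It follows that $N\asymp n^2h^d$ with probability tending to one. Also $\mathrm EN\le Cn^2h^d$.

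Write $Y-Y'=\xi-\xi'+\delta$. Since $s\le1$, $|\delta|\le Ch^s$. With $v=\operatorname{Var}\xi$,

$$\tfrac12(Y-Y')^2-v=\tfrac12(\xi^2-v)+\tfrac12(\xi'^2-v)-\xi\xi'+\delta\xi-\delta\xi'+\tfrac12\delta^2.$$

Sum over the $N$ cells. Each of the first five sums is a martingale in one segment, conditionally on the other, because both $\delta$ and the selection of first visits are predictable. Each has second moment at most $C\,\mathrm EN$. Therefore, uniformly,

$$\widehat v-v=O_p\{(n^2h^d)^{-1/2}+h^{2s}\}=O_p(r_n).$$

Under the Gaussian law, $v=\pi^2/8$. Under $t_\nu$, (18) gives $v\ge\pi^2/8+1/(2\nu)$. The test that rejects when $\widehat v-\pi^2/8>(r_n/\nu_n)^{1/2}$ has both error probabilities tending to zero uniformly. ∎
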